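# A sharp time limit for following a trajectory into a generic planar saddle from correctly rounded evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding errors drive the usual ODE solvers off the stable manifold of a saddle. We determine how long this can be postponed for a generic planar saddle at the origin, with eigenvalues $\lambda>0>-\mu$ and a nearby starting point. The solver knows the starting point exactly and may compute without restriction, but it sees the vector field only through correctly rounded $p$-bit values at $p$-bit arguments. For $C^r$ fields, $r\ge2$, the solution is determined up to time
$$\frac{3r}{r+2}\cdot\frac{p\log 2}{\lambda+\mu}+O(\log p),$$
and no longer. We construct a solver which attains this limit with a nearly optimal number of evaluations. The same leading term holds for the test system of Mosbach and Turner. If the solver is also told that this system is linear, the factor $3r/(r+2)$ becomes $3$. The factor predicted for the Euler and RK4 methods is $1$.

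*Abbreviated Title: A time limit for ODE solvers near a saddle*

## 1 Introduction

A numerical method for the ordinary differential equation (ODE)
$$\dot x_t=b(x_t)\tag{1}$$
usually sees $b$ only through a subroutine, which accepts a floating point vector and returns another. The Euler method makes one call per step and the classical Runge–Kutta method (RK4) makes four. We write $p$ for the number of bits in the mantissa and put $u=2^{-p}$.

Mosbach and Turner [11] apply these methods to a planar saddle with eigenvalues $\lambda$ and $-\mu$, starting on the stable manifold. They combine Henrici's model of independent rounding errors [5] with Turner's limit theorem [15]. At a fixed step size, they find that the computed solution acquires a Gaussian unstable component of order $ue^{\lambda t}$. This overtakes the true solution at about the time
$$\frac{p\log2}{\lambda+\mu}.\tag{2}$$
They confirm the prediction on a linear system and see similar behaviour with VODE and RADAU5. From this they suggest that the effect does not depend on the algorithm. We ask how far an arbitrary algorithm can get beyond (2).

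The later analyses that we know keep an error proportional to $u$. Hairer, McLachlan and Razakarivony [3] remove systematic rounding errors from implicit Runge–Kutta methods. Kehlet and Logg [9] use a posteriori estimates to show how the precision limits the time over which a solution can be computed. For arbitrary algorithms, Kacewicz and Przybyłowicz [8] prove that noise of size $u$ in the values of $b$ forces a worst case error of order $u$. However, rounding is a known function of the exact value, and a solver can make use of this.

We give the solver every advantage apart from the subroutine. It knows the initial point exactly, and may use any amount of precision and work between calls. The subroutine returns the correctly rounded value of $b$, without overflow or underflow.

Section 2 treats fields $b(x)=Bx+\tau(x)$ of class $C^r$, with a fixed nonlinearity $\tau$, a generic matrix $B$ and a starting point near the origin. We show that (2) can be improved by the factor $3r/(r+2)$ and by no more, even with unlimited calls. For the twice differentiable fields considered in [11], the factor is $3/2$. Section 3 replaces genericity by an explicit arithmetic condition on linear systems, which we verify for the system used in [11]. It also shows that a solver which knows the system to be linear gains exactly the factor $3$.

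The exponent can be guessed as follows. A square of side $\delta$ contains about $(\delta/u)^2$ floating point vectors. At one of them, a given component of $b$ should be within $u^3/\delta^2$ of a point where the rounded value jumps. A $C^r$ bump on the square has height $\delta^r$, so it should become detectable when $\delta^{r+2}$ exceeds $u^3$.

Exponents of this kind are known for estimating a surface from randomly placed observations [10] and, when $r=2$, for the integer hull of a large ball [1]. Here the observations lie on a fixed grid, and accuracy is needed along a curve which itself depends on the field. We use several established ideas: consistent reconstruction from quantised data [14], cutting planes [12], and bump functions in lower bounds for ODEs (see [7]). Independence of rounding errors for generic linear maps has been proved in a different setting by Vladimirov [16].

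## 2 Theoretical analysis

We first state the result. We then construct perturbations which no solver can detect, and finally a solver which reaches the limit that they impose.

### 2.1 The horizon

Let $\mathbb F=\{k2^e:k,e\in\mathbb Z,\ |k|\le2^p\}$, and let $\mathrm{fl}$ denote rounding to the nearest element of $\mathbb F$, with any fixed rule for ties. A *breakpoint* is the midpoint of two consecutive elements of $\mathbb F$. The breakpoints with modulus between $2^e$ and $2^{e+1}$ are the points of $\omega(\mathbb Z+\frac12)$ in that range, where $\omega=2^{e+1}u$. Every subinterval of $[-A,A]$ of length $4uA$ contains a breakpoint.

Fix an integer $r\ge2$ and a number $M\ge1$. Let $\mathcal C$ be the class of $C^r$ fields $b:\mathbb R^2\to\mathbb R^2$ with $b(0)=0$ whose components have all partial derivatives of orders $1,\dots,r$ bounded by $M$. The *table* of $b$ is the map
$$z\mapsto\big(\mathrm{fl}(b_1(z)),\mathrm{fl}(b_2(z))\big),\qquad z\in\mathbb F^2 .$$
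A solver is given $r$, $M$, $p$ and $x_0$, and each call reads one entry of the table. A field is *consistent* with a set of entries if its own table contains them. A *twin* of $b$ is a field in $\mathcal C$ with the same table as $b$.

A path $\xi$ *follows* a field $\tilde b$ up to time $T$ if
$$|\xi_t-\tilde x_t|\le\tfrac12|\tilde x_t|\qquad(0\le t\le T),$$
where $\tilde x$ is the solution for $\tilde b$ starting from $x_0$. The *horizon* $T_p$ is the supremum of the times up to which a single path follows all twins of $b$. A solver behaves identically on twins, so no solver can guarantee its output beyond $T_p$.

Let $B_0$ be a matrix with eigenvalues of opposite signs, whose stable eigenvector does not lie on a coordinate axis. Let $\tau(x)=O(|x|^2)$, and suppose that $B_0x+\tau(x)$ belongs to $\mathcal C$ with a bound strictly smaller than $M$. Choose $B$ uniformly from a cube $U$ of matrices centred at $B_0$, and put
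$$b(x)=Bx+\tau(x).$$
Let $\lambda$ and $-\mu$ be the eigenvalues of $B$. Let $x_0$ be the point of the local stable manifold with first coordinate $a>0$. Throughout, we write
$$\nu=\lambda+\mu,\qquad h=u^{3/(r+2)},\qquad t_p=\frac r\nu\log\frac1h=\frac{3r}{r+2}\cdot\frac{p\log2}{\lambda+\mu}.$$

**Theorem 1.** *If $U$ and $a$ are sufficiently small, there are constants $c,C>0$ such that the following hold for all $p$ and all $0\le R\le\sqrt p$.*

**A.** *With probability at least $1-Ce^{-cR}$, we have $T_p\le t_p+R$, and $b$ has two twins whose solutions leave its stable manifold on opposite sides.*

**B.** *There is a deterministic solver, depending only on $r$, $M$ and $p$, which makes $O(p^2/h)$ calls per unit time and has the following property. With probability at least $1-Ce^{-cR}$, its output follows, up to time $t_p-R$, every field in $\mathcal C$ consistent with the entries it has read. In that event $T_p\ge t_p-R$.*

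**C.** *Let $B\in U$. If one path follows, up to time $T$, every field in $\mathcal C$ consistent with some $n\ge1$ entries of the table of $b$, then $n\ge ce^{\nu T/r}$.*

Thus $T_p-t_p$ is bounded in probability. By the Borel–Cantelli lemma,
$$T_p=t_p+O(\log p)\qquad\text{for almost every }B\in U.$$
For fixed $R$, part C shows that the number of calls in part B is optimal up to a factor $O(p^3)$.

In the proofs we may assume that $p$ is large. The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on $r,M,B_0,\tau,U$ and $a$. All squares are closed and have sides parallel to the axes.

### 2.2 Behaviour of the stable manifold

We use the stable manifold theorem with parameters, which follows from the implicit function theorem as in [6]. It says that the local stable manifold is a graph $x_2=w(x_1,B)$, where $w$ is jointly $C^2$ and $w(0,B)=0$. Write $X(s)=(s,w(s,B))$, and let $\sigma\ne0$ be the slope of the graph at the origin.

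Let $V$ be a small square centred at the origin, over which $w$ is defined. As $B_0$ is invertible, we may assume that for each $i$ there is a $j$ with
$$|\partial_jb_i|\ge c_0>0\quad\text{throughout }V.\tag{3}$$
Take $a$ so small that $|x_t|\le1$ and $V$ contains the disc of radius $2\sup_t|x_t|$ about the origin. Since $b(x_t)=-\mu x_t+O(|x_t|^2)$, we may also assume that for all $t\ge0$
$$ce^{-\mu t}\le|x_t|\le Ce^{-\mu t},\qquad \min\{x_{t,1},\,|x_{t,2}|,\,-b_1(x_t),\,|b_2(x_t)|\}\ge c_0|x_t|.\tag{4}$$

Let $|\cdot|_B$ be the Euclidean norm in which the unit eigenvectors of $B$ are orthonormal. Since $|D\tau(x)|\le C|x|$, any two solutions $y,y'$ of (1) satisfy
$$\frac d{dt}|y-y'|_B\le\big(\lambda+C|y|+C|y'|\big)\,|y-y'|_B.\tag{5}$$

The table and the trajectory both depend on $B$. To separate them, we note that $b_i$ depends only on the $i$th row $B_i$, while the other row can be used to move the trajectory.

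**Lemma 1.** *Let $E$ be a measurable set such that $\mathbb P((x,B_i)\in E)\le\theta$ for every fixed $x$. Then $\mathbb P((X(s),B_i)\in E)\le C\theta$ for $0<s\le a$.*

*Proof.* The slope satisfies $B_{21}+(B_{22}-B_{11})\sigma-B_{12}\sigma^2=0$. Since $B_{11}+B_{12}\sigma=-\mu$, the derivative of the left side with respect to $\sigma$ is $\nu$. Hence
$$\frac{\partial\sigma}{\partial B_{11}}=-\frac{\partial\sigma}{\partial B_{22}}=\frac\sigma\nu\ne0 .$$
As $w$ is $C^2$ and $w(0,B)=0$, it follows that $|\partial w(s,B)/\partial B_{jj}|\ge cs$ for $j=1,2$, provided $U$ and $a$ are small.

Take $j\ne i$. Conditionally on $B_i$, the variable $w(s,B)$ has density at most $C/s$ and takes values in $[-Cs,Cs]$. The required probability is therefore at most
$$\frac Cs\int_{-Cs}^{Cs}\mathbb P\big(((s,y),B_i)\in E\big)\,dy\le C\theta.\qquad\square$$

### 2.3 Perturbations concealed by rounding

For small $\delta>0$ and integers $1\le k\le a/(8\delta)$, put $s_k=a/2+2k\delta$. Let $D_k$ be the open disc of radius $\delta$ about $X(s_k)$. These discs are disjoint.

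**Lemma 2.** *Let $\delta$ be sufficiently small, and select at least half of the discs $D_k$. There is a function $0\le g\le\delta^r$, supported in the selected discs, such that the fields $b^\pm=b\pm(0,g)$ belong to $\mathcal C$ and their solutions leave the stable manifold of $b$ on opposite sides. No path follows both $b$ and $b^+$ up to time $\frac r\nu\log\frac1\delta+C$.*

*Proof.* Fix a smooth function $0\le\chi\le1$, supported in the open unit disc and equal to $1$ on the disc of radius $1/2$. Put
$$g(x)=c\,\delta^r\sum_{k\text{ selected}}\chi\Big(\frac{x-X(s_k)}{\delta}\Big),$$
with $c\le1$ small enough that $b^\pm\in\mathcal C$. Let $x^\pm$ be the corresponding solutions, and let $v(x)=x_2-w(x_1,B)$.

The function $b_2-w'b_1$ vanishes where $v=0$. Its derivative in $x_2$ is $B_{22}-\sigma B_{12}+O(|x|)=\lambda+O(|x|)$. So, while $x^\pm_t\in V$,
$$\frac d{dt}v(x^\pm_t)=\big(\lambda+O(|x^\pm_t|)\big)\,v(x^\pm_t)\pm g(x^\pm_t).\tag{6}$$

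Let $t'$ be the time at which $x_{t',1}=a/4$. By Gronwall's inequality, $|x^\pm_t-x_t|\le C\delta^r\le\delta/4$ on $[0,t']$. Hence $x^\pm$ spends time at least $c\delta$ within distance $\delta/2$ of each $X(s_k)$. At least $c/\delta$ discs are selected, so (6) gives $\pm v(x^\pm_{t'})\ge c\delta^r$.

After time $t'$, the path $x^\pm$ avoids the support of $g$ for as long as $|x^\pm_t-x_t|\le a/8$. While this holds and $\int_0^t|x^\pm-x|\le1$, inequalities (4) and (5) give
$$|x^\pm_t-x_t|\le C\delta^re^{\lambda t}.$$
By continuity, both conditions persist while $\delta^re^{\lambda t}$ is below a small constant. In this range $x_t^\pm\in V$ and $\int_0^t|x^\pm|\le C$. Equation (6) then gives
$$\pm v(x^\pm_t)\ge c\,\delta^re^{\lambda t}.$$
The two solutions therefore reach a fixed distance from the stable manifold, on opposite sides.

Since $|v(x)|\le C|x|$, we also have $|x^+_t|>3|x_t|$ at $t=\frac r\nu\log\frac1\delta+C$, for a suitable $C$. This time lies in the range just considered when $\delta$ is small. A path following both fields would satisfy $\frac12|x_t^+|\le|\xi_t|\le\frac32|x_t|$, which is impossible. $\square$

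*Proof of Theorem 1A.* Call a point $x$ *blocked* if there is a $z\in\mathbb F^2$ with $|z-x|<\delta$ such that $b_2(z)$ is within $\delta^r$ of a breakpoint. If we select only discs whose centres are not blocked, then $b^\pm$ are twins of $b$.

Let $u\le\delta\le h$, and fix $x\in V$ with $|x_1|,|x_2|\ge c$. There are at most $C(\delta/u)^2$ points $z$ to consider, and for each of them $b_2(z)$ has a bounded density. If $|b_2(x)|\ge c$, only breakpoints with modulus in $[c/2,C]$ matter, and there are $O(1/u)$ of these. Thus
$$\mathbb P\big(|b_2(x)|\ge c\text{ and }x\text{ is blocked}\big)\le C\Big(\frac\delta u\Big)^2\frac{\delta^r}u=C\Big(\frac\delta h\Big)^{r+2}.$$
By (4) and Lemma 1, each $X(s_k)$ is blocked with probability at most $C(\delta/h)^{r+2}$. By Markov's inequality, a bound of the same form holds for the probability that more than half of them are blocked.

Now take $\delta=h\exp(-\nu_0R/(2r))$, where $\nu_0=\inf_U\nu$. This is at least $u$, because $h\ge u^{3/4}$ and $R\le\sqrt p$. Outside an event of probability $Ce^{-cR}$, Lemma 2 gives the two twins and the bound $T_p\le t_p+R/2+C$. This proves the claim for large $R$. For bounded $R$ it holds after enlarging $C$. $\square$

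*Proof of Theorem 1C.* Take $\delta=c/n$ with $c$ small. At least half of the discs then contain none of the $n$ arguments. Select these discs in Lemma 2. Both $b$ and $b^+$ are consistent with the given entries, so $T\le\frac r\nu\log n+C$. $\square$

### 2.4 Evaluation beyond the working precision

We now compute an approximation $\hat b(y)$ at any real point $y$ with $0<|y|\le2$, using $O(p^2)$ calls.

Fix a component $i$ and a scale $\delta\in\{2^{-1},\dots,2^{-p}\}$. Let $Q$ be the square of side $\delta|y|$ centred at $y$, and put $\epsilon=2M\delta^r|y|$. For every field in $\mathcal C$, the Taylor polynomial of degree $r-1$ at $y$ approximates the $i$th component to within $\epsilon/2$ on $Q$.

We work in the space of polynomials of degree less than $r$. It has dimension $D=r(r+1)/2$, and we give it the supremum norm $|\cdot|_Q$ on $Q$. We maintain a compact convex set $K$ in this space, initially the ball $|q|_Q\le3M|y|$. For $z\in Q$, let $I(z)$ be the interval $\{q(z):q\in K\}$. We repeat the following steps for as long as possible.

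1. Find $z\in Q\cap\mathbb F^2$ such that $I(z)$ has length at least $6\epsilon$ and has a breakpoint $m$ in its middle third.
2. Read the entry at $z$. If $\mathrm{fl}(b_i(z))<m$, then $b_i(z)\le m$, and we intersect $K$ with $\{q:q(z)\le m+\epsilon\}$. Otherwise $b_i(z)\ge m$, and we intersect $K$ with $\{q:q(z)\ge m-\epsilon\}$.

For every consistent field $\tilde b\in\mathcal C$, the set $K$ retains all $q$ with $|q-\tilde b_i|_Q\le\epsilon$. In particular it contains the ball of radius $\epsilon/2$ about the Taylor polynomial of $\tilde b_i$.

Each cut removes at least an outer sixth of $I(z)$. Up to a null set, the part of $K$ removed therefore contains a copy of $K$ shrunk by the factor $1/6$ towards an extreme point. So each call multiplies the volume by at most $1-6^{-D}$, and the procedure stops after $O(p)$ calls.

The final interval $I(y)$ contains $b_i(y)$. We define $\hat b_i(y)$ to be the midpoint of the intersection of these intervals over the $p$ scales. Note that $|\hat b_i(y)|\le3M|y|$.

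The accuracy of $\hat b$ depends on how the breakpoints lie relative to the values of $b$. By equivalence of norms, there is an $A_r\ge1$ such that $|\nabla q|\le A_r|q|_Q/(\delta|y|)$ on $Q$. Put $\gamma=1/(150A_r)$.

We say that $x\ne0$ is *$\delta$-good* for $b_i$ if the following holds. Take any square $S$ of side $\gamma\delta|x|$ in the disc of radius $3\delta|x|$ about $x$, any $\Delta\ge\delta^r|x|$, and any closed interval $J\subset[-\Delta,\Delta]$ of length $\gamma\Delta$. Then there are a point $z\in S\cap\mathbb F^2$ and a breakpoint $m$ with
$$m-b_i(z)\in J.$$

Fix a power of two $c_1\le\min\{1/8,\ c_0/(60M)\}$. Let $\delta_*(x)$ be the least power of two $\delta\ge h$ such that $x$ is $\delta'$-good, for both components, for every power of two $\delta'$ with $\delta\le\delta'\le c_1$. Then $h\le\delta_*(x)\le2c_1$.

**Lemma 3.** *Let $0<|x|\le1$ and $\zeta\le1/2$, and let $y,y'$ lie within $\zeta|x|$ of $x$. If $\tilde b\in\mathcal C$ is consistent with the entries read in computing $\hat b(y)$, then*
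$$|\hat b(y)-b(y)|+|\tilde b(y')-b(y')|\le C|x|\big(\delta_*(x)+\zeta\big)^r.$$

*Proof.* Let $\delta$ be the least power of two with $\delta\ge\max\{\delta_*(x),8\zeta\}$. If $\delta>c_1$, the claim holds because all four vectors are $O(|x|)$. Otherwise $x$ is $\delta$-good. The square $Q$ at this scale contains $y'$ and lies in the disc of radius $3\delta|x|$ about $x$.

Let $K$ be the final set at this scale, let $q^*$ be the Taylor polynomial of $b_i$, and put $d=\max_{q\in K}|q-q^*|_Q$. Then $|\hat b_i(y)-b_i(y)|\le d$, and $|\tilde b_i-b_i|\le d+\epsilon$ on $Q$. It is therefore enough to show that $d<100\epsilon$.

Suppose that $d\ge100\epsilon$. Then $d\ge\delta^r|x|$. For some $z_0\in Q$, the interval $I(z_0)-q^*(z_0)$ has length at least $d$. It contains $0$ and lies in $[-d,d]$, so its midpoint $\beta$ satisfies $|\beta|\le d/2$.

Take a square $S\subset Q$ of side $\gamma\delta|x|$ containing $z_0$. The endpoints of $I(z)-q^*(z)$ are the maximum and minimum of a family of polynomials of norm at most $d$. By the choice of $\gamma$, each endpoint varies by at most $d/50$ on $S$.

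Apply goodness with $\Delta=d$ and with $J$ centred at $\beta$. We obtain $z\in S\cap\mathbb F^2$ and a breakpoint $m$ with $|m-b_i(z)-\beta|\le d/100$. The distance from $m$ to the midpoint of $I(z)$ is at most
$$\frac d{100}+\frac\epsilon2+\frac d{50}\le\frac d{25},$$
while $I(z)$ has length at least $24d/25$. So step 1 could have been performed again, a contradiction. $\square$

### 2.5 Accumulation of errors

Our solver is a fixed explicit Runge–Kutta method of order $r$, with step size $h$, applied to $\hat b$. We interpolate its values $\xi_{nh}$ linearly. It makes $O(p^2/h)$ calls per unit time. It stops if a stage point leaves the region $0<|y|\le2$.

**Lemma 4.** *Let*
$$W=\int_0^\infty e^{-\nu t}\,\delta_*(x_t)^r\,dt.$$
*Up to time $\nu^{-1}\log(1/W)-C$, the output follows every $\tilde b\in\mathcal C$ which is consistent with the entries read.*

*Proof.* Put
$$\zeta_n=e^{\mu nh}\max\big\{|\xi_{nh}-x_{nh}|_B,\ |\tilde x_{nh}-x_{nh}|_B\big\}.$$
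Suppose that $\zeta_n\le c_2$, a small constant, and take any $t\in[nh,(n+1)h]$. Both $\hat b(y)$ and $\tilde b(y)$ are $O(|y|)$. So the stage points of this step, and the paths $\xi$ and $\tilde x$ during it, lie within distance
$$C(h+\zeta_n)|x_t|\le|x_t|/5\tag{7}$$
of $x_t$. By Lemma 3, the errors $\hat b-b$ at the stage points and $\tilde b-b$ along $\tilde x$ are at most $Ce^{-\mu nh}(\delta_*(x_t)^r+\zeta_n^2)$.

The method applied to $b$ itself has local error at most $Ch^{r+1}|y|$ at a point $y$ with $|y|\le2$. This is the standard $O(h^{r+1})$ bound for $C^r$ fields [4, Section II.3], applied to the rescaled field $b(|y|\,\cdot)/|y|$.

Let $\phi$ be the flow of $b$, and let $y_n$ stand for either $\xi_{nh}$ or $\tilde x_{nh}$. Since $b$ is Lipschitz and $\delta_*\ge h$, averaging the above bounds over $t$ gives
$$|y_{n+1}-\phi_h(y_n)|\le Ce^{-\mu nh}\Big(\int_{nh}^{(n+1)h}\delta_*(x_t)^r\,dt+h\zeta_n^2\Big).$$
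Together with (5), this yields
$$\zeta_{n+1}\le\exp\big(\nu h+Ch(e^{-\mu nh}+\zeta_n)\big)\,\zeta_n+C\int_{nh}^{(n+1)h}\delta_*(x_t)^r\,dt .$$

We have $\zeta_0=0$. If $\zeta_k\le c_2$ for $k<n$ and $h\sum_{k<n}\zeta_k\le1$, iteration gives $\zeta_n\le CWe^{\nu nh}$. By induction, both conditions hold for as long as $We^{\nu nh}$ is below a small constant. Throughout that period, (7) gives
$$|\xi_t-\tilde x_t|\le\tfrac25|x_t|\le\tfrac12|\tilde x_t|.\qquad\square$$

### 2.6 Distribution of the breakpoints

It remains to estimate $W$. Call $x\ne0$ *regular* for $b_i$ if $2x\in V$ and $|b_i(x)|\ge c_0|x|$. Every $x_t$ is regular. A *block of size $L$* is a product of two sets of $L$ consecutive integers.

The next lemma reduces goodness to a short list of conditions modulo one.

**Lemma 5.** *Fix $x\ne0$ and $h\le\delta\le c_1$, and let $\rho$ be the power of two in $[2|x|,4|x|)$. For each power of two $\Delta'\in[\delta^r|x|,\,Cu|x|]$ there is a list of at most $C$ triples $(G,\omega,J')$, not depending on $B$, in which:*

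- *$G\subset[-2^p,2^p]^2$ is a block of size $L\ge c\delta/u$, lying strictly on one side of a line through the origin;*
- *$\omega$ is a power of two with $c\le\omega/(u\rho)\le C$;*
- *$J'$ is an interval of length at least $c\Delta'$.*

*If $x$ is regular but not $\delta$-good for $b_i$, then some triple on one of these lists satisfies*
$$b_i(u\rho n)\notin\omega(\mathbb Z+\tfrac12)-J'\qquad\text{for all }n\in G.\tag{8}$$

*Proof.* Let $\Omega$ be the disc of radius $3\delta|x|$ about $x$. All points of $u\rho\mathbb Z^2\cap\Omega$ belong to $\mathbb F^2$. Suppose that goodness fails for $S$, $\Delta$ and $J$.

Since $\delta\ge u^{3/4}$, the square $S$ contains a point $z$ of this grid. The interval $b_i(z)+J$ contains no breakpoint, so $\gamma\Delta<4u(2M|x|+\Delta)$. Hence $\Delta\le Cu|x|$. Let $\Delta'$ be the power of two in $[\Delta,2\Delta)$, and divide $[-\Delta',\Delta']$ into $\lceil8/\gamma\rceil$ equal intervals. One of them, $J'$, lies in $J$.

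By the choice of $c_1$, the ratio $b_i/b_i(x)$ lies in $[0.9,1.1]$ on $\Omega$. At most one power of two lies between $0.8|b_i(x)|$ and $1.2|b_i(x)|$. Take $j$ as in (3), and move from the centre of $S$ by a quarter of its side, in either direction along the $j$th axis. At one of the two points reached, $|b_i|$ is at distance at least $c\delta|x|$ from every power of two.

Tile the plane with squares of side $\gamma'\delta|x|$, for a sufficiently small constant $\gamma'$. The tile $S'$ containing the point just found lies in $S$. On all of $S'$, the function $|b_i|$ remains at distance at least $c\delta|x|/2>\Delta$ from every power of two. Hence, for $z\in S'$, the breakpoints within $\Delta$ of $b_i(z)$ are exactly the points in that range of a single progression $\omega(\mathbb Z+\frac12)$. Regularity gives $c\le\omega/(u\rho)\le C$.

For each tile contained in $\Omega$, fix a largest block $G$ such that $u\rho G$ lies in the tile. The block belonging to $S'$ satisfies (8). For each $\Delta'$, there are only boundedly many choices of the tile, of $\omega$ and of $J'$. $\square$

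*Proof of Theorem 1B.* Fix a triple from Lemma 5. We first show that $G$ contains at least $L^2/2$ primitive vectors.

At most $L$ of its vectors have $n_1=0$. The number divisible by a prime $\ell\le L$ is at most
$$\sum_{\ell\le L}(L/\ell+1)^2\le0.46L^2+O(L\log L).$$
Since $L^5>2^p$, each $n_1\ne0$ has at most four prime factors larger than $L$. Each such prime divides at most one of the available values of $n_2$. This excludes at most $4L$ further vectors, and the count follows.

Distinct primitive vectors in $G$ are linearly independent, because $G$ contains no pair of opposite vectors. Now
$$\frac{b_i(u\rho n)}\omega=\alpha\cdot n+\frac{\tau_i(u\rho n)}\omega,\qquad\alpha=\frac{u\rho}\omega B_i .$$
Modulo $\mathbb Z^2$, the vector $\alpha$ has a bounded density. At the cost of a constant factor, we may therefore take it to be uniform on the torus. The displayed numbers, for primitive $n\in G$, are then uniform and pairwise independent modulo one.

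Each of them lies in $\frac12-J'/\omega$ modulo one with probability at least $c\Delta'/(u|x|)$. By Chebyshev's inequality, (8) has probability at most
$$\frac{Cu|x|}{L^2\Delta'}\le\frac{Cu^3|x|}{\delta^2\Delta'}.$$
Summing over the triples and over the powers of two $\Delta'\ge\delta^r|x|$, we find
$$\mathbb P(x\text{ is regular but not }\delta\text{-good for }b_i)\le C(h/\delta)^{r+2}.$$

By Lemma 1, the same bound holds with $X(s)$ in place of $x$. If $\delta_*(x)\ge2h$, then $x$ fails to be good at the scale $\delta_*(x)/2$. Summing over powers of two $\delta$ gives
$$\mathbb E\,\delta_*(X(s))^r\le(2h)^r+C\sum_{\delta\ge h}\delta^r(h/\delta)^{r+2}\le Ch^r.$$
By (4), the substitution $s=x_{t,1}$ gives $W\le C\int_0^a\delta_*(X(s))^r\,ds$. Hence $\mathbb EW\le Ch^r$. Markov's inequality and Lemma 4 complete the proof. $\square$

## 3 Linear systems

A statement about almost every matrix does not cover any particular experiment. In this section we find the horizon for explicit systems, with no randomness. Constants may now also depend on $B$, $x_0$ and a small parameter $\eta>0$.

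### 3.1 The system

The experiments in [11] use $\dot x=Bx$ with
$$B=\begin{pmatrix}-\cos2\varphi&-\sin2\varphi\\-\sin2\varphi&\cos2\varphi\end{pmatrix},\qquad x_0=\begin{pmatrix}\cos\varphi\\ \sin\varphi\end{pmatrix},\tag{9}$$
and $\varphi=\pi/5$. Here $\lambda=\mu=1$.

More generally, let $B$ have eigenvalues $\lambda>0>-\mu$ and entries of modulus less than $M$. Let $x_0$ lie on the stable line, with $|x_0|\le1$ and first coordinate $a>0$. We define $T_p^{\rm lin}$ in the same way as $T_p$, but using only the linear fields with the same table. This is the horizon for a solver which knows that the system is linear.

For an integer $N\ne0$, let $N^*$ be its largest odd divisor, and put $0^*=1$. For an integer vector, write $H=\max_j|N_j|$. We call $B$ *Diophantine* if, for every $\eta>0$, there is a $c>0$ such that
$$|B_{i1}N_1+B_{i2}N_2-N_3|\ge\frac{c\,H^{1-\eta}}{N_1^*N_2^*N_3^*}\qquad(i=1,2,\ \ 0\ne N\in\mathbb Z^3).\tag{10}$$
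Odd parts appear because the two coordinates of a floating point vector may have very different exponents.

**Theorem 2.**

**A.** *Almost every matrix is Diophantine. So is every matrix with real algebraic entries such that $1,B_{i1},B_{i2}$ are linearly independent over $\mathbb Q$ for each $i$.*

**B.** *If $B$ and $x_0$ are as above and $B$ is Diophantine, then for every $r\ge2$*
$$\lim_{p\to\infty}\frac{T_p}p=\frac{3r}{r+2}\cdot\frac{\log2}{\lambda+\mu}.$$

**C.** *Under the same assumptions,*
$$\lim_{p\to\infty}\frac{T^{\rm lin}_p}p=3\cdot\frac{\log2}{\lambda+\mu}.$$

The numbers $\cos(2\pi/5)$ and $\sin(2\pi/5)$ are algebraic of degrees $2$ and $4$. The theorem therefore applies to the system in [11].

### 3.2 Verification of the arithmetic condition

*Proof of Theorem 2A.* Let the row $B_i$ range over a bounded set, and let $H$ be large. If (10) fails with $c=1$, then $\max\{|N_1|,|N_2|\}$ is at least a constant multiple of $H$. So the rows for which it fails have measure $O(H^{-\eta}/(N_1^*N_2^*N_3^*))$. These bounds are summable, because $\sum_{N\ge1}N^{-\eta/3}/N^*<\infty$. For almost every row there are thus only finitely many failures, and the left side of (10) never vanishes. This proves the first statement.

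For the second, we use the following case of Schlickewei's subspace theorem [13]. Let $L_1,\dots,L_k$ be linearly independent linear forms in $k\ge2$ variables with real algebraic coefficients. Let $|\cdot|_2$ be the $2$-adic absolute value, and let $\eta>0$. Then the nonzero integer solutions of
$$\prod_{j=1}^k|L_j(N)|\,|N_j|_2\le H^{-\eta}$$
lie in finitely many proper subspaces of $\mathbb Q^k$.

Let $\alpha_1,\dots,\alpha_k$ be real algebraic numbers, linearly independent over $\mathbb Q$. We show by induction on $k$ that
$$|\alpha\cdot N|\ge\frac{cH^{1-\eta}}{N_1^*\cdots N_k^*}\qquad(0\ne N\in\mathbb Z^k).$$
This is clear for $k=1$. For $k\ge2$, we may assume by symmetry that $|N_k|=H$. Take the forms $N_1,\dots,N_{k-1},\alpha\cdot N$. When no coordinate vanishes, the product in the subspace theorem equals $|\alpha\cdot N|\,N_1^*\cdots N_k^*/H$. The inequality therefore holds outside finitely many rational hyperplanes.

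On each of these hyperplanes, eliminate one variable. The remaining coefficients are still algebraic and linearly independent over $\mathbb Q$, and $H$ changes by a bounded factor. The induction hypothesis gives the inequality there, since the omitted factor $N_j^*$ is at least $1$. The case $k=3$ is (10). $\square$

Write $\|\cdot\|$ for the distance to the nearest integer. Since $N_j^*\le H$, condition (10) implies
$$\|\alpha\cdot n\|\ge c|n|^{-2-\eta}\qquad(0\ne n\in\mathbb Z^2)\tag{11}$$
for $\alpha=B_i$. The same then holds for $\alpha=2^jB_i$, for each fixed integer $j$. We need the following standard transference (compare [2, Chapter V]).

**Lemma 6.** *Let $\alpha$ satisfy (11) for every $\eta>0$. Fix $0<\eta<1$. If $L$ is large and $G$ is any block of size $L$, then the numbers $\alpha\cdot n$, $n\in G$, meet every interval of length $L^{-2+\eta}$ modulo one.*

*Proof.* Put $\eta'=\eta/9$ and $\ell=L^{1-3\eta'}$. The lattice
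$$\big\{\big(n/\ell,\ \ell^2(\alpha\cdot n-k)\big):n\in\mathbb Z^2,\ k\in\mathbb Z\big\}$$
has determinant $1$. A nonzero lattice vector of length less than $1$ has $0<|n|<\ell$. By (11), its length is therefore at least $c\ell^{-\eta'}$.

By Minkowski's second theorem, the lattice contains three independent vectors of length at most $C\ell^{2\eta'}$. So every point of $\mathbb R^3$ is within $C\ell^{2\eta'}$ of the lattice. We can thus find $n$ within $C\ell^{1+2\eta'}=o(L)$ of the centre of $G$, with $\alpha\cdot n$ within $C\ell^{-2+2\eta'}=o(L^{-2+\eta})$ of any prescribed number modulo one. $\square$

### 3.3 Explicit calculation of the horizons

A Diophantine matrix has no zero entries, so its stable line is not an axis. Properties (3)–(5) hold with $V=[-2,2]^2$. Lemmas 2–5, which involve no randomness, therefore apply. Fix $0<\eta<1/(r+2)$.

*Proof of Theorem 2B.* Let $hu^{-\eta}\le\delta\le c_1$. For large $p$, every triple in Lemma 5 has
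$$\frac{|J'|}\omega\ge\frac{c\,\delta^r}u\ge c\Big(\frac u\delta\Big)^2u^{-(r+2)\eta}\ge L^{-2+\eta}.$$
Only finitely many vectors $\alpha=u\rho B_i/\omega$ occur, so Lemma 6 rules out (8). Hence $\delta_*(x_t)\le2hu^{-\eta}$ for all $t$, and Lemma 4 gives
$$T_p\ge t_p-\frac{r\eta}\nu\log\frac1u-C.$$

For the reverse inequality, take $\delta=hu^\eta$ in Section 2.3. On the discs $D_k$, the quantities $|z_1|$, $|z_2|$ and $|b_2(z)|$ are bounded away from zero. So the floating point coordinates and the breakpoints concerned are all integer multiples of $2^{-j}u$, for a fixed $j$.

Suppose that $z\ne z'$ are points of $\mathbb F^2$ in these discs, and that $b_2(z)$ and $b_2(z')$ are each within $\delta^r$ of a breakpoint. The integer vector $n=2^j(z-z')/u$ satisfies $\|B_2\cdot n\|\le C\delta^r/u$ and $|n|\le C/u$. By (11),
$$|z-z'|^2\ge c\,u^{3+\eta}\delta^{-r}=c\,\delta^2u^{-(r+1)\eta}.$$
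Neighbouring centres are $O(\delta)$ apart, so the proportion of blocked centres tends to zero. Lemma 2 now gives
$$T_p\le t_p+\frac{r\eta}\nu\log\frac1u+C.$$
Since $\eta$ is arbitrarily small, the result follows. $\square$

*Proof of Theorem 2C.* We first show that every matrix within $cu^{3+\eta}$ of $B$ has the same table. Let $z\in\mathbb F^2$, let $m$ be a breakpoint, and put $A=\max\{|z_1|,|z_2|,|m|\}$. Replace by zero those of $z_1,z_2,m$ whose modulus is less than $u^5A$. Multiply by a power of two to obtain an integer vector with an odd coordinate.

The odd parts of its coordinates are at most $2/u$, so $H\le2u^{-6}$. Applying (10) with $\eta/12$, and restoring the omitted terms, we find for large $p$
$$|B_i\cdot z-m|\ge(cu^{3+\eta/2}-Cu^5)A\ge u^{3+\eta}A.$$
A change in $B$ of size $cu^{3+\eta}$ therefore changes no rounded value.

Let $v_1=x_0/|x_0|$, and let $v_2$ be a unit unstable eigenvector. Define $\tilde B$ by $\tilde Bv_1=-\mu v_1+\epsilon v_2$ and $\tilde Bv_2=\lambda v_2$, where $\epsilon=cu^{3+\eta}$. For small $c$ it has the same table as $B$, and its solution is
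$$\tilde x_t=x_t+\frac{\epsilon|x_0|}\nu\big(e^{\lambda t}-e^{-\mu t}\big)v_2 .$$
We have $|\tilde x_t|>3|x_t|$ by time $\nu^{-1}\log(1/\epsilon)+C$. Hence
$$T_p^{\rm lin}\le\frac{3+\eta}\nu\log\frac1u+C.$$

Conversely, let $\tilde B$ be consistent with the entries at all points of $u\mathbb Z^2\cap[-1,1]^2$. For each $i$, fix two squares in $[-1,1]^2$ with linearly independent centres, on each of which $|b_i|$ lies strictly between consecutive powers of two. Take them so small that, for every $e\in\mathbb R^2$, we have $|e\cdot z|\ge c|e|$ throughout one of them.

Put $e=\tilde B_i-B_i$, suppose that $e\ne0$, and choose the square accordingly. By Lemma 6, it contains a grid point $z$ with a breakpoint $m$ such that $m-B_i\cdot z$ has the sign of $e\cdot z$ and modulus at most $Cu^{3-\eta}$. Since $m$ cannot lie strictly between $B_i\cdot z$ and $\tilde B_i\cdot z$, we get $|e|\le Cu^{3-\eta}$.

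For $t\le1/u$ it follows that
$$|\tilde x_t-x_t|=\Big|\int_0^te^{(t-s)\tilde B}(\tilde B-B)x_s\,ds\Big|\le Cu^{3-\eta}e^{\lambda t}.$$
This is at most $|x_t|/5$ up to time $\frac{3-\eta}\nu\log\frac1u-C$. Until then, the solution for any one consistent matrix follows all the others. Since $\eta$ is arbitrarily small, the proof is complete. $\square$

### 3.4 Choice of angle

Some arithmetic condition is needed in Theorem 2. Take $\varphi=\pi/4$ in (9), an angle which is avoided in [11] because of its symmetry. Then $b(x)=(-x_2,-x_1)$ is evaluated exactly, and the linear field $(-x_2,-(1+u/4)x_1)$ has the same table.

The second field has eigenvalues $\mp k$ and eigenvectors $(1,\pm k)$, where $k=\sqrt{1+u/4}$. The unstable component of $x_0$ for this field is therefore of order $u$. Both horizons are at most $\frac12p\log2+C$, so at this angle no solver can guarantee more than a bounded improvement on (2).

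## 4 Conclusion

For generic planar saddles and correctly rounded evaluations, no solver can be guaranteed to avoid the divergence observed by Mosbach and Turner. It can be delayed by a constant factor, which we have determined. For their test system, the leading terms are as follows.

| Solver | Time for which the solution is followed | Distance from the saddle at that time |
|---|---|---|
| Euler or RK4 at a fixed step size, as modelled in [11] | $\frac12p\log2$ | $u^{1/2+o(1)}$ |
| Best possible for $C^2$ fields | $\frac34p\log2$ | $u^{3/4+o(1)}$ |
| Best possible for $C^r$ fields | $\frac{3r}{2r+4}\,p\log2$ | $u^{3r/(2r+4)+o(1)}$ |
| Best possible for linear fields | $\frac32p\log2$ | $u^{3/2+o(1)}$ |

These results are asymptotic in $p$. The solvers which attain them rely on an exact initial point and on correct rounding. We have counted their calls to the subroutine, but have not bounded the work between calls.
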